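# Regular Sections: Dimension-Free Scaling Laws for Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning curve of uncertainty sampling with the hard-margin support vector machine (SVM) on noiseless data with a decaying spectrum $\lambda_1\ge\lambda_2\ge\cdots$. We introduce *section regularity*, a condition met by Gaussian data, by smooth strongly log-concave data, and by their bounded perturbations. For such data with a regular spectrum, we prove that after a burn-in the error is comparable to the training margin. Error $\varepsilon$ is reached after
$$\Theta\Big(\sum_j\log_+\big(\sqrt{\lambda_j}/\varepsilon\big)\Big)$$
labels, with constants that do not depend on the dimension. For $\lambda_j=j^{-\alpha}$ with $\alpha>1$, the error after $t$ labels is $\Theta(t^{-\alpha/2})$. This rate is minimax optimal among all query algorithms, whereas passive learning cannot beat the exponent $\alpha/(\alpha+2)$.

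## 1 Introduction

In pool-based active learning, a learner sees many unlabeled points and pays for each label it requests. A standard strategy is uncertainty sampling [12]: train on the current labels, request the point closest to the decision boundary, and repeat. With an SVM as the learner, this is the Simple Margin rule [3, 16, 19]. It has no schedule and makes no exploratory queries.

The algorithms with optimal guarantees for halfspaces work differently. They sample from the version space [5], use a special update [4], or query inside a band that shrinks on a prescribed schedule [1, 2]. Their bounds, of order $d\log(1/\varepsilon)$ up to logarithmic terms, are designed for isotropic data in $\mathbb R^d$. SVMs, however, are often run with far more features than labels, on data whose spectrum decays. A bound proportional to $d$ says nothing in that regime. This leaves two questions.

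> *How does the error of uncertainty sampling scale with the number of labels when the spectrum decays? Can a more elaborate query rule achieve a better scaling law?*

We answer both in terms of one function of the spectrum, the entropy $H(\varepsilon)=\sum_j\log_+(\sqrt{\lambda_j}/\varepsilon)$.

**Table 1: Comparison of active learning guarantees for halfspaces**

| Paper | Query rule | Data | Result |
|---|---|---|---|
| Balcan and Long [2] | Scheduled bands | Isotropic log-concave | $O((d+\log\log\frac1\varepsilon)\log\frac1\varepsilon)$ labels |
| Raj and Bach [15] | Randomized uncertainty, SGD | Separable with a fixed gap | Error $O(1/n)$ after $n$ stream points |
| Ţifrea et al. [18] | Two-stage margin rule | Gaussian-type, fewer than $d$ labels | Can be worse than passive |
| **This work** | Simple Margin | Section-regular, decaying spectrum | $\Theta(H(\varepsilon))$ labels |

### 1.1 Contributions

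- We prove matching upper and lower bounds on the learning curve of unmodified Simple Margin (Theorem 1). They are dimension-free and hold for every iterate after a burn-in.
- We show that the training margin is comparable to the error. It therefore provides a stopping rule.
- We derive the scaling laws for polynomial and geometric spectra (Corollary 1), and show that no query algorithm improves on them (Theorem 4).

### 1.2 Related Work

Querying on the current boundary goes back to Kinzel and Ruján [10]. Tong and Koller [19] motivate it as an approximate bisection of the version space. Gonen et al. [7] note that the rule does not provably bisect, and design a different algorithm. Mussmann and Liang [14] interpret uncertainty sampling as preconditioned stochastic gradient descent on the zero-one loss. Sorscher et al. [17] predict, by a replica calculation for isotropic inputs, that margin-based data selection can turn a power law into exponential decay. Under a polynomial spectrum, our results show that selection improves the exponent but leaves a power law. We know of no published bound on the learning curve of Simple Margin under a decaying spectrum.

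We use two existing techniques. Kim and Oh [9] control a greedily selected vector in contextual bandits through its law on hyperplane sections, using density bounds that survive conditioning. Definition 1 and Proposition 1 use this technique. Lemma 4 is an adaptive counterpart of Gardner's capacity estimate [6], proved by a restricted-isometry argument of the kind used in compressed sensing.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_F$ for the projection onto a subspace $F$. We set $\log_+=\max(\log,0)$. The positive constants $c,C$ depend only on the parameter $\kappa\ge2$ introduced below, and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 Active Learning of Halfspaces

Let $d\ge3$ and $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $1=\lambda_1\ge\dots\ge\lambda_d>0$. A data point is $x=\Sigma^{1/2}g$ with $g\sim\mu$. Its label is $y=\operatorname{sign}\langle w^\star,x\rangle$, where $w^\star$ is an unknown unit vector. The learner has either a *single pool* of $n$ independent points, or a *fresh pool* of $n$ independent points in each round.

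For an iterate $w_t$, set
$$v_t=\Sigma^{1/2}w_t,\qquad u_t=\frac{v_t}{|v_t|},\qquad u^\star=\frac{\Sigma^{1/2}w^\star}{|\Sigma^{1/2}w^\star|}.$$
We measure error by the angle $\theta_t=\angle(u_t,u^\star)$. For standard Gaussian $g$, the misclassification probability is exactly $\theta_t/\pi$. The *effective dimension* at scale $s\in(0,1]$ is
$$D(s)=\sum_j\min(1,\lambda_j/s^2).$$

### 2.3 `SimpleMargin`: Uncertainty Sampling with an SVM

> **Algorithm 1.** Start from any unit vector $w_1$. For $t=1,2,\dots$:
> 1. Query the unlabeled pool point $x_t$ that minimizes $|\langle w_t,x\rangle|$, and receive $y_t$.
> 2. Set $w_{t+1}=\arg\max_{|w|\le1}\min_{i\le t}y_i\langle w,x_i\rangle$.

**Description of Algorithm 1.** The algorithm does not know $\Sigma$ or the target accuracy. We write $\gamma_t=\min_{i<t}y_i\langle w_t,x_i\rangle$ for its training margin, with $\gamma_1=\infty$.

## 3 Section-Regular Class

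For a unit vector $u$ and $|b|\le1$, the *section* $\mu_{u,b}$ is the law of $P_{u^\perp}g$ given $\langle u,g\rangle=b$. Let $\xi\sim\mu_{u,b}$. An event is *local* if it has the form $\{P_F\xi\in S\}$, where $F\subset u^\perp$ is a subspace of dimension at most two and $S$ is a Borel subset of its unit ball. Taking $F=\{0\}$ shows that the sure event is local.

**Definition 1 (Section regularity).** A density $\mu$ is *$\kappa$-section-regular* if the following hold for all $u$, all $|b|\le1$, and all local events $B$ of positive probability.

- **(S1)** The density of $\langle u,g\rangle$ at $b$ is at least $1/\kappa$. Every one-dimensional marginal of $\xi$ has density at most $\kappa$. Every two-dimensional marginal has density at least $1/\kappa$ on the unit disc.
- **(S2)** $\mathbb E[\exp(\langle e,\xi\rangle^2/\kappa^2)\mid B]\le\kappa$ for every unit vector $e$.
- **(S3)** $\mathbb P[\,|A\xi|^2\le\|A\|_F^2/\kappa\mid B]\le\kappa\exp(-\|A\|_F^2/\kappa)$ for every matrix with $\|A\|\le1$.

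### 3.1 Intuition of Section Regularity

The query rule fixes one coordinate of the selected point. Section regularity says that the other coordinates remain random. They remain so even after we condition on how the point is scored by the target and by one other classifier.

### 3.2 Generality of Section Regularity

**Proposition 1.** *Let $e^{-V}$ be a centered density with $L^{-1}I\preceq\nabla^2V\preceq LI$. Every density within a factor $L$ of $e^{-V}$ is $\kappa$-section-regular, where $\kappa$ depends only on $L$.*

The class thus contains the standard Gaussian, as well as asymmetric laws with dependent coordinates.

## 4 Statistical Challenges of Uncertainty Sampling

Write $\tan\theta_t=q_t/\langle v_t,u^\star\rangle$, where $q_t=\operatorname{dist}(v_t,\mathbb Ru^\star)$ is the *offset*. The numerator and the denominator present different difficulties.

### 4.1 Needles in the Version Space

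The SVM solution lies at the thickest part of the version space. If that space is a long needle, the solution may sit near one end. Each query then removes only a short piece, and the offset stays far above the margin.

**Challenge 1.** Show that $q_t\le C\gamma_t$.

### 4.2 Forgetting the Signal

Points on the current boundary give the SVM little reason to keep its current direction. Under a polynomial spectrum, the earlier queries that established this direction are few, and the weak coordinates can memorize them. The component of $v_t$ along $u^\star$ could therefore vanish. This cannot happen when $\Sigma=I$ and the offset is small, since then $|v_t|=1$.

**Challenge 2.** Show that $\langle v_t,u^\star\rangle\ge c$.

## 5 Label Complexity Analysis

**Assumption 1 (Data).** The density $\mu$ is $\kappa$-section-regular.

**Assumption 2 (Spectrum).** $D(s)\le\kappa\,\#\{j:\lambda_j\ge s^2\}$ for all $s\le1/\kappa$.

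**Assumption 3 (Signal).** $|\Sigma^{1/2}w^\star|\ge1/\kappa$.

**Discussion of Assumptions 2 and 3.** Assumption 2 is a form of the regular-kernel condition of Yang, Pilanci and Wainwright [20]. It holds for $\lambda_j=j^{-\alpha}$ with $\alpha>1$, for geometric decay, and for bounded condition number. Assumption 3 asks that the target's score is not negligible compared with the top principal component.

### 5.1 Learning Curve of `SimpleMargin`

**Theorem 1 (Learning curve).** *Under Assumptions 1–3, there is a constant $c_\star=c_\star(\kappa)\in(0,\frac12]$ with the following property. Choose any $s_\star\in(0,1]$ such that*
$$\sum_{j:\lambda_j<s_\star^2}(w_j^\star)^2\le c_\star^2 .$$
*Let $\varepsilon\le cs_\star$ and $\delta\in(0,\frac12)$, and set*
$$T_0=\frac{CD(s_\star)}{s_\star},\qquad T=T_0+CH(\varepsilon),\qquad \delta_\star=C\sum_{j:\ \varepsilon/2\le2^{-j}\le\sqrt{s_\star}}(j+1)^2e^{-cD(2^{-j})}.$$
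*Suppose $n\ge C\log(T/\delta)/\varepsilon$ for fresh pools, or $n\ge(T/\delta)^C/\varepsilon$ for a single pool. Let $t_\varepsilon$ be the first round with $\gamma_t\le\varepsilon$. With probability at least $1-\delta-\delta_\star$:*

1. *$t_\varepsilon\le T$ and $\theta_{t_\varepsilon}\le C\varepsilon$.*
2. *For every $t$ with $T_0\le t\le t_\varepsilon$,*
$$\theta_t\asymp\gamma_t\qquad\text{and}\qquad t\asymp H(\gamma_t).$$

**Discussion of Theorem 1.** Every target admits a suitable $s_\star$. Its choice affects the burn-in and the failure probability, but not the constants in the learning curve. The result is informative when the effective dimension is large at the scales traversed. Evaluating $H$ and $\delta_\star$ gives the following laws.

**Corollary 1 (Scaling laws).** *In the setting of Theorem 1, the following hold for $T_0\le t\le t_\varepsilon$.*

| Spectrum | Error $\theta_t$ | Bound on $\delta_\star$ |
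|---|---|---|
| $\lambda_j=j^{-\alpha}$, $\alpha>1$, and $\varepsilon\ge\sqrt{\lambda_d}$ | $\Theta(t^{-\alpha/2})$ | $C\exp(-cs_\star^{-1/\alpha})$ |
| $\lambda_j=e^{-(j-1)}$ and $\varepsilon\ge\sqrt{\lambda_d}$ | $\exp(-\Theta(\sqrt t))$ | $Cs_\star^{c}$ |
| $\lambda_d\ge1/\kappa$ and $s_\star=\sqrt{\lambda_d}$ | $\exp(-\Theta(t/d))$ | $Ce^{-cd}\log^3(1/\varepsilon)$ |

In the first row the constants may also depend on $\alpha$. In the first two rows $d$ may be arbitrarily large. The last row corresponds to the familiar $d\log(1/\varepsilon)$ labels.

### 5.2 Proof Sketch of Theorem 1

The next two results resolve the two challenges.

**Theorem 2 (No needles).** *On the event of Theorem 1, $q_t\asymp\gamma_t$ for $T_0\le t\le t_\varepsilon$.*

**Discussion of Theorem 2.** Query $i$ passes within $s$ of the target with probability about $\min(1,s/\sin\theta_i)$. We call this quantity its *mass* at scale $s$. The margin stays above $s$ until the total mass reaches $cD(s)$. A needle of length $as$ would need about $aD(s)$ queries to supply that mass.

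Each iterate, however, must keep a margin from all earlier cuts. For iterates along a line, the cost of doing so is a harmonic sum, which carries an extra factor $\log a$. A needle therefore has room for only $o(a)D(s)$ iterates. Most of the mass must come from iterates near the target, and their queries cut off the distant part of the version space.

**Theorem 3 (No forgetting).** *On the event of Theorem 1, $\langle v_t,u^\star\rangle\ge c$ for $T_0\le t\le t_\varepsilon$.*

**Discussion of Theorem 3.** Too few queries pass very close to the target to carry the dual solution of the SVM. The support vectors therefore have an average target score of order $\gamma_t$. By duality, $w_t$ is correlated with $w^\star$.

### 5.3 Optimality of the Scaling Law

Let $\mathcal W$ be the set of unit vectors within distance $c_\star$ of the first basis vector $e_1$. Theorem 1 applies to all of them, with any $s_\star$.

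**Theorem 4 (Lower bounds).** *Let $\varepsilon\le c$. Suppose a learner uses $t$ labels and, for every $w^\star\in\mathcal W$, attains error at most $\varepsilon$ with probability at least $1/2$.*

1. *Even with membership queries, $t\ge H(C\varepsilon)-\log(1/\varepsilon)-1$.*
2. *If the learner is passive and $g$ is standard Gaussian, then $t\ge(cD(\varepsilon)-C)/(\varepsilon\log(1/\varepsilon))$.*

For $\lambda_j=j^{-\alpha}$, these bounds have order $\varepsilon^{-2/\alpha}$ and $\varepsilon^{-1-2/\alpha}/\log(1/\varepsilon)$. Simple Margin matches the first.

# Appendix

## A Additional Notations and Basic Facts

Let $\mathcal E=\{\Sigma^{1/2}w:|w|\le1\}$, which lies in the unit ball. Write $x_i=\Sigma^{1/2}g_i$ and $z_i=y_ig_i$. For $v\ne0$, let $r(v)=\sin\angle(v,u^\star)$, and let the *azimuth* $\hat v$ be the unit vector along $P_{u^{\star\perp}}v$. Put $r_t=r(v_t)$, so that $q_t=|v_t|r_t\le r_t$. The sine of the angle is a metric on lines through the origin. The total mass at scale $s$ is
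$$M_t(s)=\sum_{i\le t}\min(1,s/r_i).$$

**Section processes.** Appendices C–F analyze the following idealized process, and Appendix G transfers the result to pools. There is a filtration $(\mathcal G_t)$ such that the earlier queries, $w_t$, and a number $b_t$ are $\mathcal G_t$-measurable, with $0<|b_t|\le b_{\max}$. Given $\mathcal G_t$,
$$g_t=b_tu_t+\xi_t,\qquad \xi_t\sim\mu_{u_t,b_t}.$$
The iterates are updated as in Algorithm 1. We take $b_{\max}=c_b\varepsilon$, where $c_b$ is chosen after all other constants. Every length scale used in Appendix F is at least a constant times $\varepsilon$, so all requirements on $b_{\max}$ below will hold.

**Effective dimension.** For $\eta,s\in(0,1]$,
$$D(s)\le D(\eta s)\le\eta^{-2}D(s),\qquad \eta^2D(\eta s)\le C\eta^{2/\kappa}D(s).\tag{1}$$
The first two inequalities are immediate. For the last, Assumption 2 says that $\log(s^2D(s))$ has derivative at least $2/\kappa$ in $\log s$ for $s\le1/\kappa$. Since $H(s)=\int_s^1\#\{j:\lambda_j\ge x^2\}\,dx/x$, we also have
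$$H(s)\asymp\int_s^1D(x)\,\frac{dx}x\qquad\text{for }s\le\frac1{2\kappa}.\tag{2}$$

**Duality.** The vector $\gamma_tw_t$ is the point of minimum norm in the convex hull of $\{y_ix_i\}_{i<t}$. Hence there is a probability vector $\nu$ with
$$\gamma_tw_t=\Sigma^{1/2}\sum_{i<t}\nu_iz_i,\qquad 0\le\sum_{i<t}\nu_i\langle z_i,u^\star\rangle\le\kappa\gamma_t\langle w_t,w^\star\rangle.\tag{3}$$
The inequality follows by pairing with $w^\star$ and using Assumption 3.

**Splitting the ellipsoid.** For $\chi\le1$, let $A_\chi=\mathrm{diag}(\min(1,\sqrt{\lambda_j}/\chi))$, so that $\|A_\chi\|_F^2=D(\chi)$. Let $\Pi$ be a subspace of dimension at most two. Let $U$ be the span of $\Pi$ and the basis vectors with $\lambda_j\ge\chi^2$, so that $\dim U\le3D(\chi)$.

If $\Delta\in2\mathcal E+\Pi$ and $|\Delta|\le\chi$, then $\Delta=f+\chi A_\chi f'$ with $f\in U$ and $|f'|\le2$. It follows that $|f|\le3\chi$, and for every $y$,
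$$\langle y,\Delta\rangle\le3\chi|P_Uy|+2\chi|A_\chi y|.\tag{4}$$

**Nets.** A subset of $\mathcal E$ of diameter at most $a\chi$ contains a $\chi$-net $\mathcal N$ with
$$\log|\mathcal N|\le CD(\chi)\log(a+2).\tag{5}$$
Indeed, the coordinates with $\lambda_j<(\chi/4)^2$ contribute norm at most $\chi/4$. There are at most $16D(\chi)$ other coordinates, and the volume bound applies to them.

## B Proof of Proposition 1

A density ratio bounded by $L$ changes every marginal and conditional law by a factor of at most $L^2$. It therefore suffices to treat $\mu=e^{-V}$. In this proof, constants depend on $L$.

Let $F$ be a subspace of dimension at most three. The potential of the marginal on $F$ obeys the same Hessian bounds as $V$. The lower bound is the preservation of strong log-concavity under marginals [13]. The upper bound holds because this Hessian is a conditional mean of Hessians minus a covariance. The marginal is centered, so its density is at most $C$ everywhere and at least $c$ on the ball of radius 2. Taking ratios of such densities gives (S1).

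Now condition on $P_Fg=p$, with $|p|\le2$. The law of $P_{F^\perp}g$ again obeys the Hessian bounds. It thus has Poincaré constant at most $L$, and its Lipschitz functions have Gaussian concentration.

Let $m(p)$ be its mean. For unit vectors $e\perp F$ and $f\in F$, the Poincaré inequality gives
$$|\partial_f\langle e,m(p)\rangle|=|\operatorname{Cov}(\langle e,g\rangle,\partial_fV\mid P_Fg=p)|\le L^2 .$$
Since $\mathbb E\,m(P_Fg)=0$, we get $|m(p)|\le C$. Concentration now gives the bound in (S2).

By the Cramér–Rao inequality, the conditional covariance is at least $I/L$ on $F^\perp$. For $u\in F$, the conditional mean of $|AP_{u^\perp}g|^2$ is therefore at least $(\|A\|_F^2-3)/L$. Concentration of this norm gives the bound in (S3).

Finally, a section conditioned on a local event is a mixture of these conditional laws. ∎

## C Concentration for Selected Queries

Fix a stopping time $\sigma$ and events $B_i\in\mathcal G_{i+1}$ for $i\ge\sigma$. Let $p_i=\mathbb P[B_i\mid\mathcal G_i]$. By the standard exponential supermartingales, each of the following inequalities holds for all $t$ with probability at least $1-e^{-x}$:
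$$0.63\sum_{\sigma\le i<t}p_i-x\ \le\ \sum_{\sigma\le i<t}\mathbf 1_{B_i}\ \le\ 2\sum_{\sigma\le i<t}p_i+x.\tag{6}$$

Call $(B_i)$ a *selection* if $\mathbb E[\exp(\langle e,z_i\rangle^2/C)\mid\mathcal G_i,B_i]\le2$ for all unit vectors $e$. By (S2), this holds for local events with $\mathcal G_i$-measurable parameters. It also holds for events determined by $\xi_i$ with $p_i\ge c$, and for disjoint unions of events of these two kinds. Let $Z_1,Z_2,\dots$ list the vectors $z_i$ at which $B_i$ occurs, padded with zeros.

**Lemma 1 (Selected sums).** *Fix a selection, an integer $N\ge1$, and $x>0$. Each of the following holds with probability at least $1-e^{-x}$.*

1. *If each unit vector $e_l$ is a function of $Z_1,\dots,Z_{l-1}$, then $\sum_{l\le N}\langle e_l,Z_l\rangle^2\le C(N+x)$.*
2. *If $A$ is $\mathcal G_\sigma$-measurable and $\|A\|\le1$, then $\|A[Z_1,\dots,Z_N]\|^2\le C(\|A\|_F^2+N+x)$.*

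*Proof.* The running product of the factors $\frac12\exp(\langle e_l,Z_l\rangle^2/C)$ is a supermartingale. This proves part 1.

For part 2, fix a unit vector $\nu\in\mathbb R^N$. Center each $Z_l$ by its mean given the past and the event of its selection. These means have norm at most $C$, so they contribute at most $C\sqrt N$ to $|\sum_l\nu_lZ_l|$. The centered sum $Y$ satisfies $\mathbb E[e^{\langle y,Y\rangle}\mid\mathcal G_\sigma]\le e^{C|y|^2}$ for all $y$. For any such vector, the inequality of [8] gives $|AY|^2\le C(\|A\|_F^2+x')$ with probability at least $1-e^{-x'}$. Take a union bound over a $\frac12$-net of at most $5^N$ vectors $\nu$. ∎

**Lemma 2 (Witness).** *Let the $B_i$ be local, and let $\Pi$ be $\mathcal G_\sigma$-measurable with $\dim\Pi\le2$. Fix $\chi\le1$ and an integer $N\ge1$. With probability at least $1-3e^{-N}$, the following holds whenever $\sum_{\sigma\le i<t}p_i\ge4N$. For each $\Delta\in2\mathcal E+\Pi$ with $|\Delta|\le\chi$, there is $i\in[\sigma,t)$ at which $B_i$ occurs and*
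$$\langle z_i,\Delta\rangle\le C_1\chi\big(1+\sqrt{D(\chi)/N}\big).$$

*Proof.* By (6), at least $N$ of the events occur. Apply (4) to $y=Z_1+\dots+Z_N$, and apply Lemma 1(2) to $P_U$ and $A_\chi$ with $x=N$. This gives $\langle y,\Delta\rangle\le C\chi\sqrt{N(D(\chi)+N)}$. Some term is at most the average. ∎

We may assume $C_1\ge1$. For a vector $\bar v$, let $F_i\subset u_i^\perp$ be a plane containing the projections of $u^\star$ and $\bar v$. Define
$$p_i(\bar v,h)=\mathbb P\big[\,|P_{F_i}\xi_i|\le1,\ \langle z_i,\bar v\rangle\le h\mid\mathcal G_i\big].$$
This is the probability of a local event.

**Lemma 3 (Uniform version).** *Let $Q\ge D(\chi)$. Let $\mathcal N\subset\mathcal E$ be $\mathcal G_\sigma$-measurable, with $\log|\mathcal N|\le Q$. With probability at least $1-3e^{-Q}$, the following holds for all $t$. If $v\in\mathcal E$ is within $\chi$ of $\bar v\in\mathcal N$, and $\langle z_i,v\rangle>h+2C_1\chi$ for all $i\in[\sigma,t)$, then*
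$$\sum_{\sigma\le i<t}p_i(\bar v,h)\le12Q .$$

*Proof.* For each $\bar v$, apply Lemma 2 with $N=\lceil2Q\rceil$ and $\Pi=\{0\}$. A witness for $\Delta=v-\bar v$ would satisfy $\langle z_i,v\rangle\le h+2C_1\chi$. ∎

## D Mass and Margin

**Lemma 4 (Small mass forces a large margin).** *There is $c_0\in(0,1]$ such that the following holds for $4b_{\max}\le s'\le s\le1$, with probability at least $1-Ce^{-cD(s)}$. Whenever $M_{t-1}(s')\le c_0D(s)$, every probability vector $\nu$ satisfies*
$$\sum_{i<t}\nu_i\langle z_i,u^\star\rangle\le\kappa s'\quad\Longrightarrow\quad\Big|\Sigma^{1/2}\sum_{i<t}\nu_iz_i\Big|>s .$$

*Proof.* Write $D=D(s)$, $A=A_s$ and $N=\lfloor c_1D\rfloor$. We choose $c_1$ first and $c_0$ afterwards. We may assume that $D$ is large. Since $|\Sigma^{1/2}y|\ge s|Ay|$, it suffices to prove $|A\sum_i\nu_iz_i|>1$.

**[1] Levels.** Let $\xi_{i,1}$ be the coordinate of $\xi_i$ along $P_{u_i^\perp}u^\star$, or along any direction if $r_i=0$. Then $\langle z_i,u^\star\rangle\ge r_i|\xi_{i,1}|-b_{\max}$. The *level* of round $i$ is the least $j\ge0$ with
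$$r_i\min(|\xi_{i,1}|,\tfrac12)\le2^{j+1}\kappa s'.$$
The event of having a given level is either local, or contains $\{|\xi_{i,1}|\ge\frac12\}$ and so has probability at least $c$. Each level is therefore a selection.

By (S1), level $j$ has conditional probability at most $C2^j\min(1,s'/r_i)$. Apply (6) with $x=2^jc_0D$. For all $j$, the number of rounds of level $j$ before $t$ is then at most $C2^jc_0D$. For small $c_0$, this is at most $2^jN$.

Let $Y_j$ be the matrix of the first $2^jN$ vectors $z_i$ of level $j$. Lemma 1(2) with $x=2^jD$ gives
$$\|AY_j\|\le C\sqrt{2^jD}\qquad\text{for all }j.\tag{7}$$

**[2] Sparse combinations.** A *pattern* chooses at most $2^{-j}N$ column positions of $Y_j$ for each $j$. It has at most $2N$ columns in total. The number of patterns is at most
$$\exp\Big(\sum_j2^{-j}N\log(e4^j)\Big)\le e^{CN}.$$
Each pattern defines a selection $Z_1,Z_2,\dots$.

Fix a pattern and a unit vector $\nu'\in\mathbb R^{2N}$, and put $S_l=\sum_{l'<l}\nu'_{l'}Z_{l'}$. Apply Lemma 1 with $x=CN$, taking $e_l$ along $A^2S_l$. Part 2 gives $|A^2S_l|\le C\sqrt D$. Part 1 and Cauchy–Schwarz then give
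$$\Big|\sum_l\nu'_l\langle Z_l,A^2S_l\rangle\Big|\le C\sqrt{DN}.$$
Take a union bound over all patterns and a $\frac14$-net of vectors $\nu'$. The off-diagonal part of every Gram matrix $(\langle AZ_l,AZ_{l'}\rangle)$ then has norm at most $C\sqrt{DN}$.

At most $2N^2$ column positions appear in any pattern. By (S3), all actual vectors in these positions satisfy $|Az_i|^2\ge cD$. For small $c_1$, every combination $\nu'$ of the actual vectors of a pattern therefore satisfies
$$\Big|A\sum_i\nu'_iz_i\Big|\ge c\sqrt D\,|\nu'|.\tag{8}$$
The events used so far fail with total probability at most $Ce^{-cD}$.

**[3] Conclusion.** Let $\nu(j)$ be the weight that $\nu$ places on level $j$. A round of level $j\ge1$ has $\langle z_i,u^\star\rangle\ge\frac342^j\kappa s'$. The hypothesis on $\nu$ thus gives $\sum_{j\ge1}2^j\nu(j)\le\frac43$, and so $\nu(0)\ge\frac13$.

Take the pattern formed by the $\lfloor2^{-j}N\rfloor$ largest weights of each level. It contains all of level 0, which has at most $Cc_0D$ rounds. By (8), its contribution has norm at least $c/\sqrt{c_0}$.

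The remaining weights of level $j$ have Euclidean norm at most $\nu(j)\sqrt{2^j/N}$. By (7), their total contribution is at most
$$C\sqrt{D/N}\sum_{j\ge1}2^j\nu(j)\le C/\sqrt{c_1}.$$
For small $c_0$, the difference exceeds 1. ∎

**Lemma 5 (Large mass forces a transverse offset).** *For $\zeta\in(0,1]$ and $K\ge1$, there is $\eta=\eta(\zeta,K)\in(0,1]$ with the following property. Fix $s\in[4b_{\max},1]$ and a stopping time $\sigma$. Let $e$ be either $0$ or a $\mathcal G_\sigma$-measurable unit vector orthogonal to $u^\star$, and let $\Pi=\operatorname{span}(u^\star,e)$.*

*With probability at least $1-Ce^{-cD(s)}$, the following holds whenever $\sum_{\sigma\le i<t}\min(1,s/r_i)\ge\zeta D(s)$. Every $v\in\mathcal E$ with $|\langle v,e\rangle|\le Ks$ and $\min_{\sigma\le i<t}\langle z_i,v\rangle\ge s$ satisfies $\operatorname{dist}(v,\Pi)>\eta s$. Here $c$ and $C$ may depend on $\zeta$ and $K$.*

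*Proof.* Let $F_i\subset u_i^\perp$ be a plane containing the projection of $\Pi$. Consider the local event
$$B_i=\Big\{|P_{F_i}\xi_i|\le\tfrac1{8K},\ |\langle\xi_i,u^\star\rangle|\le\tfrac s8\Big\}.$$
By (S1), $p_i\ge cK^{-2}\min(1,s/r_i)$. On $B_i$ we have $|\langle z_i,P_\Pi v\rangle|\le s/2$. Hence $\Delta=v-P_\Pi v$ satisfies $\langle z_i,\Delta\rangle\ge s/2$.

Suppose $|\Delta|\le\eta s$. Apply Lemma 2 with $\chi=\eta s$ and $N=\lfloor c\zeta D(s)/K^2\rfloor$, which we may assume is positive. By (1),
$$\tfrac12\le C\big(\eta+\eta^{1/\kappa}K/\sqrt\zeta\big).$$
This is false for small $\eta$. ∎

## E Geometry of Needles

Let $\varphi_i(v)$ be the angle between the projections of $v$ and $u^\star$ onto $u_i^\perp$. It does not change if $u_i$ is replaced by $-u_i$.

Suppose that $\angle(u_i,u^\star)\le\angle(v,u^\star)$, and that $r_i$ and $r(v)$ differ by a factor of at least two. Then
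$$\varphi_i(v)\ge\tfrac12|\hat u_i+\hat v|,\qquad\sin\angle(u_i,v)\ge\tfrac12\max(r_i,r(v)).\tag{9}$$
The second bound is the triangle inequality for the sine metric. For the first, consider the spherical triangle with vertices $u^\star$, $u_i$ and $v/|v|$. Its angle at $u_i$ is $\varphi_i(v)$. This is at least the angle at $v/|v|$, because it faces the longer side. The angle at $u^\star$ is at most $\pi-|\hat u_i+\hat v|$, and the three angles sum to at least $\pi$.

**Lemma 6 (Consistency forces alignment).** *For $\beta\in(0,1)$ there is $C_\beta$ with the following property. Fix $\rho,R,s\le1$ with $\rho R\ge\beta s$ and $b_{\max}\le c\beta^3s$. With probability at least $1-3e^{-D(s)}$, the following holds for all $t$.*

*Let $v\in\mathcal E$ satisfy $|v|=\rho$, $r(v)\le R$ and $\min_{i<t}\langle z_i,v\rangle\ge0$. Then at most $C_\beta D(s)$ rounds $i<t$ satisfy*
$$\varphi_i(v)\ge\beta,\qquad\sin\angle(u_i,v)\ge\beta R,\qquad r_i\ge Cb_{\max}/\beta .$$

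*Proof.* The vectors of $\mathcal E$ with $|v|=\rho$ and $r(v)\le R$ form two sets of diameter at most $3\rho R$. Take a net of radius $\chi=c'\beta^2\rho R$, with $c'$ small. By (1) and (5), Lemma 3 applies with some $Q$ between $D(s)$ and a $\beta$-dependent multiple of $D(s)$.

Let $\bar v$ be the net point of $v$, and let $i$ be a counted round. Then $\varphi_i(\bar v)\ge\beta/2$ and $|P_{u_i^\perp}\bar v|\ge\beta\rho R/2$. The wedge
$$\{x\in F_i:\langle x,u^\star\rangle>0>\langle x,\bar v\rangle\}$$
has opening angle $\varphi_i(\bar v)$. It contains a disc of radius $c\beta$ that lies in the unit disc, at distance at least $c\beta$ from both boundary lines.

If $P_{F_i}\xi_i$ lies in this disc, then $y_i=1$ and $\langle z_i,\bar v\rangle\le h:=-c\beta^2\rho R$. By (S1), $p_i(\bar v,h)\ge c\beta^2$. For small $c'$ we have $h+2C_1\chi<0$, so Lemma 3 bounds the number of counted rounds by $CQ/\beta^2$. ∎

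**Lemma 7 (Capacity of a needle).** *Fix $\rho,R,s\le1$ with $b_{\max}\le s/96$, and put $a=\rho R/s$. Fix one of the two hemispheres centered at $\pm u^\star$. Let $S$ be the set of $v\in\mathcal E$ that point into this hemisphere and satisfy $|v|=\rho$ and $R/2<r(v)\le R$.*

*Let $I$ be a set of rounds with $\{t\in I\}\in\mathcal G_t$. Suppose that every $t\in I$ satisfies*
$$v_t':=\rho u_t\in S,\qquad\min_{i<t}\langle z_i,v'_t\rangle\ge s/2 .$$
*Then, with probability at least $1-6e^{-D(s)}$,*
$$|I|\le C(1+a)\Big(\frac{D(s)}{\sqrt{\log(a+2)}}+1\Big).$$

*Proof.* Write $D=D(s)$ and $f(x)=\min(1,s/x)$. We use Lemma 3 with $h=s/4$ and $\chi=s/(10C_1)$. The diameter of $S$ is at most $3as$.

**[1] Probabilities of close cuts.** For $i\in I$ and $\bar v\in S$, we claim that
$$p_i(\bar v,h)\ge c\,f(|\bar v-v_i'|),\qquad p_i(\bar v,h)\ge c\sin\angle(\hat u_i,\hat{\bar v}).\tag{10}$$
The first bound follows from (S1) applied to the strip $|\langle\xi_i,\bar v\rangle|\le s/8$, since $|P_{u_i^\perp}\bar v|\le|\bar v-v'_i|$.

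For the second, let $\psi$ denote the sine. Choose coordinates on $F_i$ with the first axis along the projection of $u^\star$. After orienting the second axis, $\bar v$ has coordinates $(x_1,x_2)$ with $|x_1|\le3as$ and $x_2\ge as\psi/2$. Consider the rectangle
$$b_{\max}/r_i<\xi_{i,1}<\psi/24,\qquad-\tfrac12\le\xi_{i,2}\le-\tfrac14 .$$
On it, $y_i=1$ and $\langle z_i,\bar v\rangle\le b_{\max}\le h$. This proves the bound when $\psi\ge96b_{\max}/R$. Otherwise $\psi\le\min(1,1/a)$, and the first bound implies the second.

Apply Lemma 3 to a fixed $\chi$-net of $S$. By (5) and the first bound in (10), $|I|\le C(1+a)D\log(a+2)$. This proves the lemma for bounded $a$, so we now assume that $a$ is large.

Set $N=\lceil C'a(D/\sqrt{\log a}+1)\rceil$ with $C'\ge1$, and suppose $|I|\ge2N$. Let $I_1$ consist of the first $N$ rounds of $I$, and $I_2$ of the next $N$.

**[2] The rounds of $I_2$ lie in a tube.** For $t\in I_2$, let $\bar v(t)$ be the net point of $v'_t$. The same application of Lemma 3 and the second bound in (10) give
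$$\sum_{i\in I_1}\sin\angle\big(\hat u_i,\hat{\bar v}(t)\big)\le CD\log a .$$
Let $\sigma=\min I_2$, which is a stopping time. Averaging the triangle inequality over $I_1$ gives
$$\sin\angle\big(\hat{\bar v}(t),\hat{\bar v}(\sigma)\big)\le CD\log a/N .$$
Put $W=\log^2a$. Let $S'$ be the part of $S$ within distance $Ws$ of the plane $\operatorname{span}(u^\star,\bar v(\sigma))$. Then $S'$ is $\mathcal G_\sigma$-measurable, and it contains $v'_t$ for all $t\in I_2$.

Each point of $S'$ is within $2Ws$ of one circular arc of length at most $Cas$. Hence, for $Ws\le x\le as$,
$$S'\text{ splits into at most }Cas/x\text{ sets of diameter at most }6x.\tag{11}$$

**[3] Upper bound on the energy.** By (5), and (11) with $x=Ws$, the set $S'$ has a $\chi$-net of log-cardinality at most $Q=C(D\log W+\log a)$. Apply Lemma 3 starting at time $\sigma$. Since $f(x+\chi)\ge f(x)/2$, the first bound in (10) gives
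$$\sum_{i\in I_2,\ i<t}f(|v'_t-v'_i|)\le CQ\qquad\text{for each }t\in I_2 .$$
Summing over $t$, and using symmetry, we obtain
$$\sum_{i,t\in I_2}f(|v'_t-v'_i|)\le CNQ .$$

**[4] Lower bound on the energy.** Consider the radii $x=2^lWs\le as$, with $l\ge0$. By (11) and Cauchy–Schwarz, at least $cN^2x/(as)$ ordered pairs in $I_2$ are within distance $6x$. Moreover, $\sum_x(s/x)\mathbf 1\{y\le6x\}\le Cf(y)$ for all $y\ge0$. Therefore
$$\sum_{i,t\in I_2}f(|v'_t-v'_i|)\ge\frac{cN^2}a\log\frac aW .$$
The two bounds give $N\le Ca(D\log\log a/\log a+1)$, with $C$ independent of $C'$. This is false for large $C'$. ∎

## F Proofs of Theorems 1–3 for Section Processes

We work on the intersection of the events of all the lemmas invoked below, and bound its probability in F.5. We may assume that every effective dimension that appears exceeds a large constant, since otherwise $\delta_\star\ge1$.

### F.1 Epochs

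Let $\tau(s)=\min\{t:M_t(s)>c_0D(s)\}$. Since $M_t(s)\ge ts$, we have $\tau(s)\le c_0D(s)/s+1$. Lemma 4 with $s'=s$, together with (3), gives
$$\gamma_t>s\qquad\text{for }t\le\tau(s).\tag{12}$$

For a constant $\zeta\in(0,1)$, put $\eta=\eta(\zeta,1)$ and $\omega(\zeta)=\zeta\eta$. We claim that
$$M_{\tau(s)}(\omega(\zeta)s)\le3\zeta D(s).\tag{13}$$
A round with $r_i\le\eta s$ has mass 1 at scale $s$. After $\lceil\zeta D(s)\rceil$ such rounds, Lemma 5 with $e=0$ and (12) exclude any more up to time $\tau(s)$. The other rounds contribute at most $\zeta M_{\tau(s)}(s)\le\zeta(c_0D(s)+1)$ to the left side of (13). This proves the claim.

Fix a power of two $\Lambda\ge1/\omega(c_0/6)$. Set
$$s_k=\Lambda^{-k},\qquad D_k=D(s_k),\qquad\tau_k=\tau(s_k).$$
*Epoch $k$* consists of the rounds in $(\tau_{k-1},\tau_k]$, and their mass is always measured at scale $s_k$. Let $k_0$ be the least $k$ with $s_k\le\sqrt{s_\star}$. We consider the epochs $k_0<k\le k_1$, where $k_1$ is fixed in F.5 and satisfies $s_{k_1}\asymp\varepsilon$.

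By (13), the rounds before epoch $k$ have total mass at most $c_0D_k/2$ at scale $s_k$. Thus
$$c_0D_k/2\ \le\ \text{mass of epoch }k\ \le\ c_0D_k+1.\tag{14}$$

Let $t$ lie in epoch $k$, and let $k_0\le l\le k$. By (1),
$$M_{t-1}(s_l)\ge M_{\tau_{k-1}}(s_{k-1})/\Lambda\ge c_0\Lambda^{-3}D_l .$$
Lemma 5 with $e=0$ therefore provides a constant $\eta_0$ such that
$$\gamma_t\ge s_l\ \Longrightarrow\ q_t>\eta_0s_l.\qquad\text{In particular, } r_t\ge q_t>\eta_0s_k.\tag{15}$$
The last bound also ensures the condition on $r_i$ in Lemma 6.

### F.2 Most of the Mass Is Near the Target

A *cell* is specified by an epoch $l$, a hemisphere, and dyadic numbers $\rho,R\le1$. It contains the rounds of epoch $l$ such that $u_t$ lies in that hemisphere, $\rho\le|v_t|<2\rho$, and $R/2<r_t\le R$. For a constant $K\ge2$, call a cell and its rounds *far* if $R>Ks_l$, and *near* otherwise.

**Claim 1.** *The constant $K$ can be chosen so that the following holds. Suppose $q_t\le\Lambda^xs_k$ throughout epochs $k,\dots,k+m-1$, where $0\le x\le4m$. If $n_l$ denotes the number of near rounds in epoch $l$, then*
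$$\sum_{l=k}^{k+m-1}\frac{n_l}{D_l}\ge\frac{3c_0m}8 .$$

*Proof.* By (15), a nonempty cell in these epochs satisfies
$$\eta_0s_l/2\le\rho R\le2\Lambda^xs_k .$$
Let $\beta_0=\min(\frac14,\frac{\eta_0}2)$. Call a cell *heavy* if it has more than $2C_{\beta_0}D_l$ rounds, and *light* otherwise.

**[1] There are few heavy cells.** Fix $\rho$ and a hemisphere. A *diagonal* is a family of cells on which $R4^{-l}$ is constant, for the hemisphere of $u^\star$, or on which $R4^{l}$ is constant, for the other hemisphere. Along a diagonal, later cells have larger angles $\theta_t$. The values of $r_t$ in different cells differ by a factor of at least two.

Take a round $t$ in one cell of a diagonal, and an earlier cell of that diagonal, in epoch $l$. Apply (9) and Lemma 6 to $v=\rho u_t$, with $s=s_l$, $\beta=\beta_0$, and the larger of the two values of $R$. All but $C_{\beta_0}D_l$ rounds $i$ of the earlier cell satisfy $|\hat u_i+\hat u_t|<\frac12$.

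Suppose a diagonal had three heavy cells. Choosing rounds from the latest cell to the earliest, we would obtain three unit vectors whose pairwise sums all have norm below $\frac12$. This is impossible, because
$$2\hat u=(\hat u+\hat u')+(\hat u+\hat u'')-(\hat u'+\hat u'').$$
Only $C(m+x)$ diagonals contain nonempty cells. Hence there are at most $C(m+x)$ heavy cells for each $\rho$.

**[2] Mass of far cells.** Put $a=\rho R/s_l\ge\eta_0/2$. Each round of the cell has mass at most $2s_l/R=2\rho/a$, and a far cell has $a>\rho K$. By (12), Lemma 7 applies with $s=s_l$. The mass of a far cell, divided by $D_l$, is therefore at most
$$C\rho\Big(\frac1{\sqrt{\log(\rho K+2)}}+\frac1{D_{k_0}}\Big).$$

For a light cell, the same ratio is at most $Cs_l/R$. Given $l$ and $R>Ks_l$, there are at most $C\log(R/s_l)$ possible values of $\rho$. The sum of these ratios over all far cells is thus at most
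$$C(m+x)\Big(\sum_{\rho}\frac\rho{\sqrt{\log(\rho K+2)}}+\frac1{D_{k_0}}\Big)+Cm\,\frac{\log K}K .$$
Here $C$ does not depend on $K$. The sum over dyadic $\rho$ tends to zero as $K\to\infty$, by dominated convergence. We can therefore make the total at most $c_0m/8$. The claim follows from (14), since each round has mass at most one. ∎

### F.3 Proof of Theorem 2

**Claim 2.** *There is a constant $m_0$ such that, in the setting of Claim 1 with $m\ge m_0$, every $t>\tau_{k+m-1}$ satisfies $q_t\le2Ks_k$.*

*Proof.* Suppose $q_t>2Ks_k$. Then $r_t\ge2r_i$ for every near round $i$ of the $m$ epochs. For these rounds, replace $u_i$ by $-u_i$ if necessary, so that $\angle(u_i,u^\star)\le\pi/2$. Now (9) applies with $v=v_t$.

Put $\zeta=c_0/(10K)$ and $\beta=\eta(\zeta,K)/(2K)$. Call a near round *aligned* if $|\hat u_i+\hat v_t|<\beta$.

If there is an aligned round, let $\sigma$ be the first one, and put $e=\hat u_\sigma$. Every aligned round $i$ of epoch $l$ satisfies
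$$|\langle v_i,e\rangle|\le Ks_l,\qquad\operatorname{dist}\big(v_i,\operatorname{span}(u^\star,e)\big)\le2\beta Ks_l=\eta(\zeta,K)s_l .$$
It also has mass at least $1/K$. By (12) and Lemma 5, epoch $l$ contains at most $\lceil c_0D_l/10\rceil\le c_0D_l/8$ aligned rounds. The round $\sigma$ depends on the future iterate $v_t$, so we invoke Lemma 5 for every near round as a possible starting time.

By Claim 1, at least $c_0mD_k/4$ near rounds are not aligned. Take dyadic $\rho,R$ with $\rho\le|v_t|<2\rho$ and $R/2<r_t\le R$. Then $\rho R\ge s_k$. By (9) and Lemma 6, applied to $\rho u_t$ at scale $s_k$, there are at most $C_{\beta/2}D_k$ such rounds. This is a contradiction for $m\ge m_0:=\lceil5C_{\beta/2}/c_0\rceil$. ∎

We now iterate Claim 2. Suppose $q_t\le\Lambda^xs_k$ from epoch $k$ onward, and take $m=m_0+\lceil x/4\rceil$. Then $q_t\le\Lambda^{x'}s_{k+m}$ from epoch $k+m$ onward, where
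$$x'=m+\log_\Lambda(2K)\le x/4+C .$$
Since $q_t\le1$, we may start with $k=x=k_0+1$. After $\lceil\log_4(k_0+1)\rceil$ iterations, $x$ is bounded by a constant. These iterations use at most
$$(k_0+1)/3+C\log(k_0+2)\le k_0+C$$
epochs, and each later iteration uses a bounded number.

Hence there are constants $\Gamma$ and $C_2$ such that $q_t\le\Gamma s_k$ in every epoch $k$ with $k_2\le k\le k_1$, where $k_2=2k_0+C_2$. Note that $s_{k_2}\asymp s_\star$. We will enlarge $C_2$ below, which does not change $\Gamma$.

Choose $\Gamma'=\Lambda^{j_0}\ge\Gamma/\eta_0$ with $j_0$ a positive integer, and take $C_2\ge j_0+2$. By (15) with $l=k-j_0$, we have $\gamma_t<\Gamma's_k$. In these epochs, therefore,
$$s_k<\gamma_t<\Gamma's_k,\qquad\eta_0s_k<q_t\le\Gamma s_k.\tag{16}$$
We check in F.5 that they contain all rounds in $[T_0,t_\varepsilon]$. ∎

### F.4 Proof of Theorem 3

Let $t$ lie in an epoch $k\in[k_2,k_1]$. Put $\omega=\omega(c_0/(3\Gamma'^2))$. By (13) and (1),
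$$M_{t-1}(\omega s_k)\le c_0\Gamma'^{-2}D_k\le c_0D(\Gamma's_k).$$
Apply Lemma 4 with $s'=\omega s_k$ and $s=\Gamma's_k$ to the dual weights in (3). Since $\gamma_t<\Gamma's_k$, these weights must satisfy $\sum_i\nu_i\langle z_i,u^\star\rangle>\kappa\omega s_k$. By (3),
$$\langle w_t,w^\star\rangle\ge\omega/\Gamma'=:2c_\star .$$
This defines $c_\star$, which depends only on $\kappa$.

Let $P$ be the projection onto the coordinates with $\lambda_j\ge s_\star^2$. The choice of $s_\star$ gives $\langle w_t,Pw^\star\rangle\ge c_\star$. Write $v_t=pu^\star+v^\perp$, with $v^\perp\perp u^\star$ and $|v^\perp|=q_t$. Then
$$c_\star\le\langle w_t,Pw^\star\rangle=\frac{p\,|Pw^\star|^2}{|\Sigma^{1/2}w^\star|}+\langle v^\perp,\Sigma^{-1/2}Pw^\star\rangle\le\kappa\max(p,0)+\frac{q_t}{s_\star}.$$
Enlarge $C_2$ so that $\Gamma s_{k_2}\le c_\star s_\star/2$. By (16), $p\ge c_\star/(2\kappa)$. ∎

### F.5 Proof of Theorem 1

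In the epochs $k\in[k_2,k_1]$, we have $q_t\le\theta_t\le q_t/\langle v_t,u^\star\rangle$. By (16) and F.4,
$$\theta_t\asymp\gamma_t\asymp s_k .$$
Each round thus has mass at least $c$. By (14), epoch $k$ has length $\asymp D_k$.

Enlarge $C_2$ so that $\Gamma's_{k_2}\le1/(2\kappa)$. Choose the constants in the theorem so that $\varepsilon\le s_{k_2}$ and $T_0\ge2\tau_{k_2-1}$. The latter is possible because $\tau(s)\le c_0D(s)/s+1$. Let $k_1$ be the least $k$ with $\Gamma's_k\le\varepsilon$. By (12) and (16), the round $t_\varepsilon$ lies in an epoch $k\in[k_2,k_1]$. So does every round in $[T_0,t_\varepsilon]$.

Let $t$ lie in such an epoch $k$. Relations (1) and (2) give $\sum_{l\le k}D_l\asymp H(s_k)\asymp H(\gamma_t)$. Hence
$$t\le T_0/2+CH(\gamma_t).$$
Conversely, (14) gives
$$t\ge\frac{c_0}2\sum_{k_0<l<k}D_l\ge cH(\gamma_t)-C(k_0+1)D_{k_0}\ge cH(\gamma_t)-CT_0 .$$
For $t\ge T_0$, these two bounds give $t\asymp H(\gamma_t)$. At $t=t_\varepsilon$ we have $\gamma_t\asymp\varepsilon$, so $t_\varepsilon\le T$ and $\theta_{t_\varepsilon}\le C\varepsilon$.

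**Failure probability.** At each scale $s_k$, with $k_0\le k\le k_1$, we used:

- Lemma 4 a bounded number of times;
- Lemmas 6 and 7 for at most $C(k+1)^2$ choices of parameters, since $\rho R\ge cs_k$;
- Lemma 5 a bounded number of times with $e=0$, and once for each near round in epochs $k_0+1,\dots,k$.

There are at most $C(k+1)D_k$ such near rounds, and the $j$-th of them is a stopping time. The total failure probability is therefore at most $C\sum_{k=k_0}^{k_1}(k+1)^2e^{-cD_k}$. Since $\Lambda$ is a power of two and $s_{k_1}\asymp\varepsilon$, this is at most $\delta_\star$. ∎

## G From Section Processes to Pools

It suffices to couple the queries of Algorithm 1 with those of a section process in all rounds $t<\min(T,t_\varepsilon)$, with failure probability at most $\delta$. Once the coupling ends, the section process continues with $b_t=b_{\max}$.

**Fresh pools.** The selection depends only on the coordinates along $u_t$. Given the selected value $b_t$, the rest of the selected point has law $\mu_{u_t,b_t}$. By (S1),
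$$\mathbb P[|b_t|>b_{\max}]\le e^{-2nb_{\max}/\kappa}\le\delta/T .$$

**A single pool.** Condition on the indices and values of the earlier queries. The unqueried points are then independent, each with law $\mu$ conditioned to avoid
$$\mathcal U_t=\bigcup_{i<t}\{g:|\langle u_i,g\rangle|\le|b_i|\}.$$
Given also $b_t$, the query is a draw from the section, conditioned to avoid $\mathcal U_t$. Set
$$\chi=\varepsilon\big(c\delta/T^2\big)^{\kappa/2},\qquad b'=\min\big(b_{\max},\ \delta\chi/(6\kappa T^2)\big).$$

We first show that the hyperplanes are separated. By (4), (S2) and (1), the quantity
$$X_i=\sup\{\langle z_i,\Delta\rangle:\Delta\in2\mathcal E+\mathbb Ru_i,\ |\Delta|\le\chi\}$$
satisfies $\mathbb EX_i^2\le C(\chi/\varepsilon)^{2/\kappa}\varepsilon^2D(\varepsilon)$ in the section process. We have $D(\varepsilon)\le CT$. By Markov's inequality, $X_i\le\varepsilon/2$ for all $i\le T$ with probability at least $1-\delta/3$.

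For $i<t<t_\varepsilon$, the vector $\Delta=P_{u_i^\perp}v_t$ satisfies $\langle z_i,\Delta\rangle\ge\gamma_t-b_{\max}>\varepsilon/2$. On the event above, it follows that $\sin\angle(u_i,u_t)\ge|\Delta|>\chi$.

Suppose this separation holds in round $t$, and that $|b_i|\le b'$ for all $i<t$. By (S1), each section $\mu_{u_t,b}$ gives $\mathcal U_t$ probability at most
$$2\kappa Tb'/\chi\le\delta/(3T).$$
Consequently,
$$\mathbb P[|b_t|>b']\le e^{-(n-T)b'/\kappa}\le\delta/(3T)$$
when $n\ge(T/\delta)^C/\varepsilon$. Given $b_t$, draw from the section, and use this draw as the real query unless it falls in $\mathcal U_t$. Summing the three sources of failure over the rounds gives at most $\delta$. ∎

## H Proof of Theorem 4

Consider targets proportional to $e_1+y$, with $y\perp e_1$ and $|y|\le c_\star$. They belong to $\mathcal W$. After multiplication by $\Sigma^{1/2}$, two of them form an angle of at least $|\Sigma^{1/2}(y-y')|/2$. If the vectors $\Sigma^{1/2}y$ are $5\varepsilon$-separated, no output has error at most $\varepsilon$ for two different targets.

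**Active learners.** We use the packing argument of [11]. By comparison of volumes, there is a separated family of size
$$J\ge\prod_{j\ge2}\max\Big(1,\frac{c_\star\sqrt{\lambda_j}}{5\varepsilon}\Big).$$
Given the pool and the learner's randomness, $t$ binary answers allow at most $2^t$ outputs. For a uniformly random target in the family, the success probability is thus at most $2^t/J$. Hence $t\ge\log_2J-1$, which proves part 1.

**Passive learners.** Let $N=\#\{j\ge2:c_\star\sqrt{\lambda_j}\ge20\varepsilon\}$. By Assumption 2 and (1), $N\ge cD(\varepsilon)-1$. The ball of radius $20\varepsilon$ in these coordinates contains $4^N$ separated vectors $\Sigma^{1/2}y$. Draw the target uniformly from this family.

The label of a random point differs from the sign of its first coordinate with probability at most $20\varepsilon/\pi$. Given the point, the label therefore has entropy at most $C\varepsilon\log(1/\varepsilon)$. Fano's inequality gives
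$$Ct\,\varepsilon\log(1/\varepsilon)\ge(N-1)\log2,$$
which proves part 2. ∎

## I Discussions and Limitations

- The labels are noiseless and the halfspaces are homogeneous.
- The constants are independent of $d$, but they grow very quickly with $\kappa$.
- The probability bound requires a large effective dimension. Theorem 1 gives no guarantee in a small fixed dimension.
- Section regularity is a condition on the feature vector itself. We do not claim it for nonlinear kernel features of low-dimensional inputs.
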